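# The Price of Uncoupled Anarchy in the Simplex Game

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the simplex game of Mertikopoulos and Moustakas, $N$ users choose among $B$ wireless nodes by feeding one of $\lambda N$ training signals to one of $S$ private random strategies. We ask how efficient they can become under any learning rule that sees only a user's own strategies, the signals and the node loads. Memory and computation are unrestricted. Let $N\to\infty$ and then $S\to\infty$, with the nodes and $\kappa=2\log S/(\lambda(B-1))$ fixed. The least frustration attainable in $o(N^2/\log N)$ rounds is then exactly $z^2/(4\kappa)$, where $z\in(0,1)$ solves $-\log(1-z)-z=2\kappa$. One greedy sweep attains it in $O(N\log N)$ rounds. For every fixed $S\ge2$ and $\alpha=\lambda(B-1)\le1$, we prove a lower bound of order $\alpha/\log(S/\alpha)$ over the same horizon. By contrast, $O(N^2/\log N)$ rounds always suffice to reach an asymptotically best equilibrium. This order is necessary if $\kappa\ge1$ and $S$ is large, or if $S$ is fixed and $\lambda$ is small.

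*Index Terms*—Simplex game, minority game, price of anarchy, uncoupled learning, communication complexity

## I. Introduction

Users of overlapping wireless networks must spread themselves over the available nodes without a coordinator. Mertikopoulos and Moustakas [1] modelled this problem by the *simplex game*, which extends the minority game [2] to any number of choices. Each user keeps a few random strategies to himself and learns from the broadcast loads which one to employ. It is argued in [1] that exponential learning converges quickly, that its limit is the most efficient equilibrium, and that the frustration there follows a replica-symmetric formula which vanishes for small training sets.

Replica symmetry is known to be an approximation [3]. We address a different question, which would remain even with the exact formula in hand: *can users with private strategies find the efficient equilibria at all?* We allow every *uncoupled* rule, in the sense of [4], whether selfish or cooperative.

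Convergence times of uncoupled rules were tied to communication complexity in [5], [6], for worst-case games. For random problems, sharp barriers usually restrict the algorithm. Stable and online algorithms for vector balancing are treated in [7], and Lipschitz algorithms for perceptrons in [8]. The greedy algorithm of [9] for dense submatrices was proved optimal among online algorithms in [10].

The closest result that we know is due to Zhang and Sun [11]. For the Gaussian binary perceptron, they find the exact threshold for solvers with unlimited computation and $o(N^2)$ *linear* measurements. That model does not cover learning in the simplex game. Here each user knows his entire table and acts on an arbitrary function of it. The entries are also discrete, so a single exact linear measurement could reveal all of them.

We recall the game in section II. In section III, we show that during a short conversation, each group of users can keep a short private list that anticipates every direction the other groups can produce. This leads in section IV to our main result: *in the limit of many strategies, no uncoupled rule improves on one greedy sweep within $o(N^2/\log N)$ rounds* (theorem 8). A non-sharp bound holds for every $S\ge2$ when $\lambda(B-1)\le1$ (theorem 10). In section V, we show that this horizon cannot be extended: *in the two regimes stated in the abstract, the time needed to match the best equilibrium is $\Theta(N^2/\log N)$* (theorem 13).

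Longer calculations are in the appendices. Logarithms are natural, $|\cdot|$ denotes Euclidean norm or cardinality, and $x_+=\max(x,0)$. "With high probability" (whp) refers to $N\to\infty$ with all other parameters fixed.

## II. The Simplex Game and Uncoupled Learning

Fix $B\ge2$ nodes with positive strengths $\mathbf y=(y_1,\dots,y_B)$ summing to one. The nodes are represented by vectors $q_a\in\mathbb R^{B-1}$ with $q_a\cdot q_{a'}=-1+\delta_{aa'}/y_a$. The random vector that equals $q_a$ with probability $y_a$ has mean zero and identity covariance [1, lemmas 2 and 17]. Put $Q=\max_a|q_a|\ge1$.

There are $N$ users and $M=\lceil\lambda N\rceil$ signals. Strategy $s\le S$ of user $i$ answers signal $m$ with the node $c_{is}^m$. These entries are independent copies of the random vector above, and those of user $i$ form his *table*. Thus each *column* $v=(i,s)$ is a vector $c_v\in\mathbb R^d$, where $d=M(B-1)$.

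For a set $K$ of columns, let $b_K=\sum_{v\in K}c_v$. A *profile* $x$ contains one column of each user. The owner of $v\in x$ has signal-averaged payoff $-c_v\cdot b_x/(NM)$. The *frustration* and our two parameters are
$$R(x)=\frac{|b_x|^2}{Nd},\qquad \alpha=\lambda(B-1),\qquad \kappa=\frac{2\log S}{\alpha}.$$

The price of anarchy $R(\mathfrak G)$ of [1] is the least expected frustration of a Nash equilibrium of this game. A unilateral deviation changes $\Phi(x)=|b_x|^2+\sum_{v\in x}|c_v|^2$ by $-2NM$ times the deviator's gain. Hence a minimizer $x^*$ of $\Phi$ is an equilibrium. Since all $|c_v|^2/d$ are $1+o(1)$ whp,
$$R(x^*)=R(\mathfrak G)+o(1)=\min_xR(x)+o(1)\quad\text{whp}.\tag{1}$$
As $S\to\infty$ at fixed $\kappa$, the prediction [1, eq. (32)] for $R(\mathfrak G)$ tends to $(1-\sqrt\kappa)_+^2$.

*Definition 1:* An *uncoupled rule* with $T$ rounds operates as follows. In each round, an independent uniform signal is drawn, every user connects to some node, and the loads are broadcast. A user's choice may be any function of his table, the signals so far, the past loads, and private or shared coins independent of the tables. At the end, each user selects one of his strategies on the same basis. The resulting profile is the *output*.

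Exponential learning is such a rule. Our lower bounds let users connect anywhere while learning. The rules that we construct play only preprogrammed strategies, selected before the round's signal is seen.

*Definition 2:* Let $g(x)=1-2\sqrt{\kappa x_+}$, and let $\varrho'=g(\varrho)$ with $\varrho(0)=0$. The *greedy level* is $\rho(\kappa)=\varrho(1)$.

Separating variables gives
$$\rho(\kappa)=\frac{z^2}{4\kappa},\qquad -\log(1-z)-z=2\kappa,\quad 0<z<1.\tag{2}$$
Thus $\rho\sim1/(4\kappa)$ for large $\kappa$. For small $\kappa$, we have $\rho=1-\frac43\sqrt\kappa+O(\kappa)$, with the constant $4/3$ familiar from [9], [10].

*Lemma 3:* Let steps $\sigma_p\in(0,\sigma]$ sum to one, and let $e_p\ge0$. If $Y_0=0$ and $Y_{p+1}\ge Y_p+\sigma_pg(Y_p)-e_p$, then the last term is at least $\rho(\kappa)-\sum e_p-C_\kappa\sqrt\sigma$. The symmetric upper bound also holds.

*Proof:* Let $t_p=\sum_{p'<p}\sigma_{p'}$ and $D_p=\varrho(t_p)-Y_p$. Since $|\varrho'|\le1$,
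$$D_{p+1}\le D_p+\sigma_p\big[g(\varrho(t_p))-g(Y_p)\big]+2\sqrt\kappa\,\sigma_p^{3/2}+e_p.$$
If $D_p\ge0$, the bracket is nonpositive. Otherwise, the first two terms total at most $-|D_p|+2\sigma_p\sqrt{\kappa|D_p|}\le\kappa\sigma_p^2$. Now sum the resulting bounds on $(D_{p+1})_+-(D_p)_+$. For the upper bound, use $-D_p$. ∎

We use two standard concentration inequalities. Let $A$ be the matrix of all columns, and let $\Pi$ be a projection of rank $d'$ that deletes some signals. For fixed $z$, the blocks $(Az)^m$ are independent and subgaussian. Bernstein's inequality [13] gives, with $c=c(B,\mathbf y)>0$,
$$\Pr\Big(\big||\Pi Az|^2-d'|z|^2\big|>td|z|^2\Big)\le2e^{-cd\min(t,t^2)}.\tag{3}$$
If $F(A)$ is convex and $L$-Lipschitz in the Frobenius norm, then
$$\Pr(F>\mathbb EF+t)\le e^{-t^2/(8Q^2L^2)}.\tag{4}$$
Indeed, [14, theorem 6.7] gives the tail $e^{-t^2/(2V)}$ if the squares of the largest decreases caused by changing single variables sum to at most $V$. By convexity, we may take $V=4Q^2L^2$.

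## III. Communication and Anticipation

### A. Centers

Our first lemma gives every distribution on the unit ball a center around which samples are well spread. It is related to the extraction of nearly orthogonal vectors in [15], to density restoration [16], and to the Gaussian localization of [17].

*Lemma 4:* Let $\pi$ be a finitely supported distribution on the unit ball, and let $r\ge1$ be an integer. There is a distribution $\mu\le e^{r/2}\pi$, with mean $w$, such that
$$\mathbb E_\mu e^{\theta\cdot(u-w)}\le e^{|\theta|^2/(2r)}\quad\text{for all }\theta.\tag{5}$$
For $r$ independent samples $u_i$ from $\mu$, the matrix $[u_1-w,\dots,u_r-w]$ has operator norm at most $10$ with probability at least $1-4^{-r}$.

*Proof:* Let $w$ maximize $Z(w)=\sum_u\pi(u)e^{-r|u-w|^2/2}$, and set $\mu(u)=\pi(u)e^{-r|u-w|^2/2}/Z(w)$. The density bound follows from $Z(w)\ge Z(0)\ge e^{-r/2}$. The inequality $Z(w+\theta/r)\le Z(w)$ is exactly (5), which forces $w$ to be the mean.

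Fix a unit vector $a\in\mathbb R^r$, and let $V_i=\sum_{j\le i}a_j(u_j-w)$. By (5), for $\beta>0$,
$$\mathbb E\big[e^{\beta|V_i|^2}\mid V_{i-1}\big]\le\exp\big((\beta+2\beta^2a_i^2/r)|V_{i-1}|^2+4\beta a_i^2\big).$$
Set $\beta_r=r/4$ and $\beta_{i-1}=\beta_i+2\beta_i^2a_i^2/r$. Then $1/\beta_{i-1}\ge1/\beta_i-2a_i^2/r$, so every $\beta_i\le r/2$. Iterating gives $\mathbb Ee^{r|V_r|^2/4}\le e^{2r}$, and hence $\Pr(|V_r|>5)\le e^{-17r/4}$. A union bound over a $\frac12$-net of at most $5^r$ vectors $a$ completes the proof. ∎

### B. Private Lists

In this subsection, $A$ is the $d\times D$ matrix of one group of users, and $A'$ is an independent copy. Fix constants $\eta>0$ and $0<\gamma_1\le\gamma_2$, and put $r=\lceil\gamma_1d\rceil$ and $\ell=\lceil\gamma_2d\rceil$. Let $f:\mathbb R^D\times\mathbb R^D\to\mathbb R$ be $1$-Lipschitz in each argument and convex in the second.

*Definition 5:* For $u,w$ in the unit ball, $w$ *explains* $u$ if $|w\cdot(u-w)|\le\eta$ and
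$$f\big(A^\top w,A^\top(u-w)\big)\le\mathbb E_{A'}f\big(A^\top w,A'^\top(u-w)\big)+200Q\sqrt\ell.\tag{6}$$

In other words, as far as $f$ can tell, the matrix is fresh in the direction $u-w$.

*Lemma 6:* Let $N$ be large in terms of the fixed constants. Let $\mathcal U$ be a finite subset of the unit ball, and let $X$ be a set of matrices with $\Pr(X)\ge e^{-r\ell}$. There is a random map $\mathcal L_X$, independent of $A$, that assigns to each matrix at most $e^r$ points of $\operatorname{conv}(\mathcal U\cup\{0\})$ and satisfies
$$\Pr\big(\text{no point of }\mathcal L_X(A)\text{ explains }u\mid A\in X\big)\le2e^{-\ell}\quad\text{for all }u\in\mathcal U.$$
If $X$ contains all matrices, we may take $\mathcal L_X\equiv\{0\}$.

*Proof:* The last assertion follows from (4). In general, there are only finitely many matrices and vectors $u$. By the minimax theorem, it suffices to construct a deterministic map when $u$ is drawn independently from a given distribution $\pi$ on $\mathcal U$.

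Call $(u_1,\dots,u_r)$ *wild* for $A$ if some $w$ in the unit ball has $\|[u_1-w,\dots,u_r-w]\|\le10$ and violates (6) for every $u_i$. Fix the tuple, a vector $w$ obeying this norm bound, and $h\in\mathbb R^D$. The function
$$A\mapsto\sum_if\big(h,A^\top(u_i-w)\big)$$
is convex and $10\sqrt r$-Lipschitz. By (4), it exceeds its mean by $100Qr\sqrt\ell$ with probability at most $e^{-12.5r\ell}$.

Take $N^{-2}$-nets of the permitted $w$ and of the ball $|h|\le Q\sqrt{MD}$, which contains $A^\top w$. There are $e^{O(N\log N)}$ pairs of net points. Passing to the nearest pair changes each summand and its mean by $o(1)$. Since $r\ell$ has order $N^2$, a fixed tuple is wild with probability at most $e^{-12r\ell}$.

Call $A$ *tame* if its wild tuples have $\pi^{\otimes r}$-measure at most $e^{-4r\ell}$. By Markov's inequality, $\Pr(A\text{ is not tame}\mid X)\le e^{-7r\ell}\le e^{-\ell}$.

Fix a tame $A$ and a set $Y\subseteq\mathcal U$ with $\pi(Y)\ge e^{-\ell}$. Apply lemma 4 to $\pi(\cdot\mid Y)$. The resulting $\mu$ is at most $e^{2\ell}\pi$, so wild tuples have $\mu^{\otimes r}$-measure at most $e^{-2r\ell}\le4^{-r}$. Let $p$ be the $\mu$-probability that (6) fails for the mean $w$. Then $p^r\le2\cdot4^{-r}$, so $p\le\frac12$. By (5), the other condition of definition 5 fails with probability at most $2e^{-\eta^2r/2}\le\frac14$.

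Thus $w$ explains a quarter of the mass of $\mu$, and hence at least a fraction $e^{-r/2}/4$ of the $\pi$-mass of $Y$. Starting from $Y=\mathcal U$, repeatedly put $w$ on the list and remove what it explains. After $O(\ell e^{r/2})\le e^r$ steps, the remaining mass is below $e^{-\ell}$. ∎

### C. From Learning to a Blackboard

Split the users into a constant number $k$ of groups, each of size at most $n=\lceil N/k\rceil$. Let $G_j$ be the set of columns of group $j$, and $A_j$ their matrix.

Fix the signals and coins of an uncoupled rule. All estimates below are uniform in this choice. The groups can simulate a round by writing their contributions to the loads on a blackboard. This takes $H=TkB\lceil\log_2(N+1)\rceil$ bits in total. For a small enough constant $\gamma>0$,
$$T\le\gamma N^2/\log N\quad\Longrightarrow\quad H\le r\ell.\tag{7}$$

From now on, time counts bits. Each bit depends only on earlier bits and on its writer's matrix. Hence the inputs consistent with the first $t$ bits form a product $X_1(t)\times\dots\times X_k(t)$.

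For each group and each set $X$, independently draw a map from lemma 6, using $\{0\}$ if $X$ is too small. Put $L_j(t)=\mathcal L_{X_j(t)}(A_j)$. Then $L_j(0)=\{0\}$, and *the list $L_j(t)$ changes only when group $j$ writes*. These lists belong to the analysis and are never communicated.

*Lemma 7:* Assume $H\le r\ell$. For each $j$ and $t$, let $\mathcal T_j(t)\subseteq\mathcal U$ have at most $e^{\ell/2}$ elements. Suppose that it is determined by the first $t$ bits and by the matrices and list maps of the groups other than $j$. Then whp, for all $j$ and $t$, every member of $\mathcal T_j(t)$ is explained for $A_j$ by a point of $L_j(t)$.

*Proof:* The chance of meeting a partial transcript of probability below $e^{-r\ell}$ is at most $2^{H+1}e^{-r\ell}=o(1)$. Given any other partial transcript, $A_j$ has law $\Pr(\cdot\mid X_j(t))$. Moreover, $A_j$ and its map are then independent of $\mathcal T_j(t)$. By lemma 6, the remaining failure probability is at most $2k(H+1)e^{-\ell/2}$. ∎

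## IV. The Price of Uncoupled Anarchy

### A. Many Strategies

*Theorem 8 (Optimality of One Sweep):* Fix $B$, $\mathbf y$, $\kappa>0$ and $\varepsilon>0$. For every sufficiently large fixed $S$, with $\lambda=2\log S/(\kappa(B-1))$, there is $\gamma>0$ such that:

(i) every uncoupled rule with at most $\gamma N^2/\log N$ rounds outputs $x$ with $R(x)\ge\rho(\kappa)-\varepsilon$ whp;

(ii) some uncoupled rule with $O(N\log N)$ rounds outputs $x$ with $R(x)\le\rho(\kappa)+\varepsilon$ whp.

In the rule of part (ii), the groups commit in turn, each opposing the sum of the earlier commitments. It resembles the encoder of [12] and is analyzed in appendix A. For part (i), we show that the output of *any* fast rule can be ordered, after the fact, so that each block does no better than a greedy block.

In this subsection and appendix A, $C$ depends only on $B,\mathbf y,\kappa$. We choose, in order, $\eta$ small, $k$ large, $\delta$ small and $S$ large. Set $\gamma_2=\delta$, $\gamma_1=\delta^2/8$ and $\tau=\sqrt{2\log S}$. Then $N\tau^2/d\to\kappa$, so the choice of $S$ makes $N/d$ as small as needed.

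There are at most $(eS)^N\le e^{Cd}$ sets of at most $N$ columns. By (3), whp all of them satisfy
$$|b_K|^2\le C|K|d.\tag{8}$$
Call $\Pi$ *admissible* if it deletes at most $N^{2/3}$ signals. Consider the pairs $(I,\Pi)$ where $\Pi$ is admissible and $I$ is a subset of some profile with $|I|\le2n$. There are at most $2^NS^{2n}e^{o(N)}\le e^{Cd/k}$ of them. By (3), whp all satisfy
$$\big||\Pi b_I|^2-|I|d\big|\le C|I|d/\sqrt k.\tag{9}$$

Let $\mathcal W=\{w:|w|\le1,\ \max_m|w^m|\le N^{-1/8}\}$ and $\tau_1=(1+5\eta)\tau$. Define the columns *flagged* by $w$, and the function used in definition 5, by
$$F_j(w)=\{v\in G_j:w\cdot c_v>\tau_1\},\qquad f(h,\zeta)=\Big(\sum_v\big(\zeta_v-(\tau_1-h_v)_+\big)_+^2\Big)^{1/2}.$$

*Lemma 9:* There is $C_0=C_0(B,\mathbf y,\kappa,\eta)$, independent of $S$, for which the following holds whp. For all $j$ and $w\in\mathcal W$, we have $|F_j(w)|\le C_0N$. If also $u\in\mathcal W$ and $|w\cdot(u-w)|\le\eta$, then the expectation in (6) is at most $2\sqrt{C_0N}$.

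The proof is in appendix A.

*Proof of theorem 8(i):* Choose $\gamma$ by (7), and let $x$ be the output.

*Step 1: ordering the output.* Start with $K=\emptyset$. At each time $t\le H$, as long as some $j$ and $w\in L_j(t)$ satisfy $|F_j(w)\cap(x\setminus K)|\ge\delta N$, add $F_j(w)\cap x$ to $K$. There are at most $1/\delta$ additions in total. At the end of time $t$,
$$|F_j(w)\cap(x\setminus K)|<\delta N\quad\text{for all }j\text{ and }w\in L_j(t).\tag{10}$$
Nothing is flagged at time zero, and only one list changes at a time. Hence $K$ grows by at most $n$ per time step. After time $H$, add the rest of $x$ one column at a time. These last sets satisfy (10) with $t=H$.

From this chain, retain a set whenever the size has grown by at least $n$ since the last retained set, and retain $x$. We obtain $\emptyset=K_0\subset K_1\subset\dots\subset x$ with at most $k$ increments $I_p=K_{p+1}\setminus K_p$, each of size at most $2n$. Each $K_p$ satisfies (10) at its associated time $t_p$.

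*Step 2: the partial sums were anticipated.* Let $\mathcal U$ be the finite set of vectors in $\mathcal W$ that have the form
$$u(\Pi,K')=-\Pi b_{K'}/\max\big(|\Pi b_{K'}|,N^{7/8}\big)$$
for some realization of the tables, some set $K'$ and some admissible $\Pi$.

To define $\mathcal T_j(t)$, consider the sets $F_{j'}(w)$ of size at most $C_0N$, where $j'\ne j$, $w\in L_{j'}(t')$ and $t'\le t$. Take a union of at most $1/\delta$ of them, and add $x\setminus G_j$ if $t=H$. Let $\mathcal T_j(t)$ contain every $u(\Pi,K')\in\mathcal W$ with $\Pi$ admissible and $K'$ inside such a union. This set has the dependence required by lemma 7. For large $S$, its size is at most
$$\big(k(H+1)e^r2^{C_0N}\big)^{1/\delta}2^Ne^{o(N)}\le e^{2r/\delta}\le e^{\ell/2}.$$

Now let $\Pi$ delete each signal $m$ for which some $|b^m_{K_p\setminus G_j}|$ exceeds $N^{3/4}$. By (8), there are $O(\sqrt N)$ such signals. Therefore $u_{pj}=u(\Pi,K_p\setminus G_j)$ belongs to $\mathcal T_j(t_p)$. By lemma 7, whp each $u_{pj}$ is explained by some $w\in L_j(t_p)$.

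For an unflagged column, $(u_{pj}\cdot c_v-\tau_1)_+$ is the corresponding entry in the norm defining $f$. By (6) and lemma 9, that norm is at most $201Q\sqrt\ell$ for large $S$. By (10), fewer than $\delta N$ columns of $I_p\cap G_j$ are flagged. Apply Cauchy–Schwarz to the unflagged columns and (8) to the flagged ones:
$$u_{pj}\cdot b_{I_p\cap G_j}\le\tau_1|I_p\cap G_j|+C\sqrt{\delta Nd}.\tag{11}$$

*Step 3: comparison with the sweep.* Write $\tilde b=\Pi b$, and remove the interactions inside groups by setting
$$Y_p=\frac1{Nd}\Big(|\tilde b_{K_p}|^2-\sum_j|\tilde b_{K_p\cap G_j}|^2+|K_p|d\Big).$$
By (9), $Y_p$ is within $C/\sqrt k$ of $|\tilde b_{K_p}|^2/(Nd)$. In particular, $Y_p\le C$. Expanding the squares gives
$$Nd(Y_{p+1}-Y_p)=|I_p|d+2\sum_j\tilde b_{K_p\setminus G_j}\cdot\tilde b_{I_p\cap G_j}+\Big[|\tilde b_{I_p}|^2-\sum_j|\tilde b_{I_p\cap G_j}|^2\Big].$$
By (9), the bracket is at least $-C|I_p|d/\sqrt k$. Also by (9), the denominator of $u_{pj}$ is at most $\sqrt{Nd}\,\big(\sqrt{(Y_p)_+}+Ck^{-1/4}\big)$. With $\sigma_p=|I_p|/N$, inequality (11) now yields
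$$Y_{p+1}\ge Y_p+\sigma_pg(Y_p)-C\sigma_p(\eta+k^{-1/4})-Ck\sqrt\delta.$$
Since $|b_x|\ge|\tilde b_x|$, lemma 3 gives
$$R(x)\ge\rho(\kappa)-C\big(\eta+k^{-1/4}+k^2\sqrt\delta\big).$$
Our choice of parameters makes the error smaller than $\varepsilon$. ∎

### B. Few Strategies

The same lists give a bound for every $S$, including the original minority game $B=S=2$.

*Theorem 10:* There is $c=c(B,\mathbf y)>0$ with the following property. For every $S\ge2$ and $0<\alpha\le1$, there is $\gamma>0$ such that the output of any uncoupled rule with at most $\gamma N^2/\log N$ rounds satisfies
$$R(x)\ge\frac{c\,\alpha}{\log(S/\alpha)}\quad\text{whp}.$$

*Proof:* Let $\theta=c_0\alpha/\log(S/\alpha)$. A small $c_0=c_0(B,\mathbf y)$ makes $\theta\log(S/\theta)/\alpha$ as small as needed, uniformly in $S$ and $\alpha$. Apply (3) on a net for each support. Whp, every $z$ with at most $2\theta N$ nonzero entries satisfies
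$$\big||Az|^2/d-|z|^2\big|\le|z|^2/100.\tag{12}$$

Take $k=\lceil4S/\theta\rceil$, so that $|G_j|\le\theta N/2$ and $n\le\theta N/4$. Set
$$\delta=\frac{\theta}{4k},\qquad \nu=3\sqrt{\theta Nd},\qquad a=\frac{d}{8\nu}.$$
Let $f(h,\zeta)$ be the distance from $\zeta$ to the cube $[-a,a]^D$. Since $a^2\ge\alpha/(576\theta)$, subgaussian tails bound the expectation in (6) by $(CDe^{-c'a^2})^{1/2}\le\frac12\sqrt{\theta N/k}$. Choose $\gamma_2$ so small that the right side of (6) is at most $\sqrt{\theta N/k}$. Put $\gamma_1=\delta\gamma_2/8$ and $\eta=1$, and choose $\gamma$ by (7).

We maintain a guess $K^j\subseteq G_j$ for $x\cap G_j$, initially empty. Its *error* is the size of their symmetric difference. Its *revision by $w$* is the set of $v\in G_j$ with
$$\mathbf 1_{v\in K^j}+c_v\cdot(\nu w-b_{K^j})/d>1/2.\tag{13}$$
At each time $t$, perform revisions by points of $L_j(t)$ for as long as one of them lowers an error by at least $\delta N$. There are at most $1/\delta$ revisions. None occurs at time zero, and at later times only the writer's guess changes. After time $H$, replace the guesses by $x\cap G_j$, one group at a time.

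The total error falls from $N$ to zero in steps of at most $n$. Stop at the end of a step when it lies between $3\theta N/4$ and $\theta N$, and let $t$ be the current time. At this point, no revision from the current lists gains $\delta N$. Write $K=\bigcup_jK^j$ and $z=\mathbf 1_x-\mathbf 1_K$.

Suppose that $R(x)\le10^{-4}\theta$. Since $b_K=b_x-Az$, (12) shows that $u_j=-b_{K\setminus G_j}/\nu$ lies in the unit ball. Given the information allowed in lemma 7, the revisions and replacements leave at most
$$2^k\big(1+k(H+1)e^r\big)^{1/\delta}\le e^{\ell/2}$$
possibilities for $K\setminus G_j$. Apply that lemma, taking for $\mathcal U$ all possible vectors $-b_{K'}/\nu$ in the unit ball. Outside an event of vanishing probability, each $u_j$ is explained by some $w_j\in L_j(t)$.

For $w=w_j$, the left side of (13) equals $\mathbf 1_{v\in x}+e_v-e'_v$, where
$$e=A^\top(Az-b_x)/d-z,\qquad e'_v=(\nu/d)\,c_v\cdot(u_j-w_j).$$
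By (12), the restriction of $e$ to at most $\theta N$ coordinates has norm at most $0.021\sqrt{\theta N}$. Hence at most $\theta N/100$ columns have $|e_v|\ge\frac14$.

A column with $|e'_v|\ge\frac14$ contributes at least $a^2$ to $f^2$. The values of $f^2$ sum to at most $\theta N$ over the groups. So there are at most $\theta N/a^2\le\theta N/100$ such columns.

Revising every guess would therefore leave a total error of at most $\theta N/50$. Some group would gain more than $\delta N$, a contradiction. ∎

## V. Equilibria and Time

Both barriers disappear once the horizon is multiplied by a constant. The reason is that the loads can serve as the scale in the coin-weighing scheme of Erdős and Rényi [18].

*Theorem 11:* For all fixed $B,\mathbf y,S,\lambda$, some uncoupled rule with $O(N^2/\log N)$ rounds outputs whp a pure equilibrium of frustration $R(\mathfrak G)+o(1)$.

*Proof:* First, everyone plays strategy 1 for $\lceil2M\log M\rceil$ rounds, during which all signals appear whp. In each later round, the shared coins draw $s\in\{2,\dots,S\}$ and a uniform subset $W$ of users. The members of $W$ play $s$, and the rest play 1. Subtracting the initial loads reveals, for the current signal $m$ and each node $a$, the sum over $i\in W$ of
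$$z_i=\mathbf 1[c_{is}^m=q_a]-\mathbf 1[c_{i1}^m=q_a].$$

Let $L=\lceil8N/\log N\rceil$. After $2SML$ rounds, whp every pair $(m,s)$ has occurred at least $L$ times. By the Littlewood–Offord inequality [19], a vector differing from $z$ in $j$ places gives the same sum with probability at most $2^{-j}\binom j{\lfloor j/2\rfloor}\le\min(\frac12,j^{-1/2})$. Split the candidates in $\{-1,0,1\}^N$ at $j=\sqrt N$. The probability that a false one survives is at most
$$\sqrt N(2N)^{\sqrt N}2^{-L}+3^NN^{-L/4}=o(1/N).$$
So whp everyone learns all $O(N)$ vectors $z$. Together with the initial loads, they determine $\Phi$ up to an additive constant. The users select the same minimizer, and (1) applies. ∎

It remains to check that the best equilibrium lies below the barriers. The following non-optimal estimates, proved in appendix B, suffice.

*Lemma 12:* Fix $B$ and $\mathbf y$.

(i) Given $\kappa,\varepsilon>0$, for all large $S$ we have $R(\mathfrak G)\le1-\sqrt{1-e^{-\kappa}}+\varepsilon$ whp.

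(ii) There are $C,\alpha_0>0$ such that $R(\mathfrak G)\le C\alpha^2$ whp for all $S\ge2$ and $\alpha\le\alpha_0$.

*Theorem 13 (Time to Efficiency):* Fix $B$ and $\mathbf y$. Suppose either that $\kappa\ge1$ is fixed and $S$ is sufficiently large, or that $S\ge2$ is fixed and $\lambda$ is sufficiently small. Then, for every small enough $\varepsilon>0$, the least number of rounds in which an uncoupled rule achieves $R(x)\le R(\mathfrak G)+\varepsilon$ with probability at least $\frac12$ is $\Theta(N^2/\log N)$.

*Proof:* Theorem 11 gives the upper bound. For $\kappa\ge1$, the root in (2) exceeds $0.94$, so $\kappa\rho(\kappa)>0.22$. On the other hand,
$$\kappa\big(1-\sqrt{1-e^{-\kappa}}\big)=\frac{\kappa e^{-\kappa}}{1+\sqrt{1-e^{-\kappa}}}$$
decreases on $[1,\infty)$ and is below $0.21$ at $\kappa=1$. The first case thus follows from theorem 8 and lemma 12(i). The second follows from theorem 10 and lemma 12(ii), because $\alpha\log(S/\alpha)\to0$. ∎

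For example, take $\kappa=4$ and $S$ large. The formula of [1] predicts zero frustration, and the best equilibrium has frustration below $0.01$. Yet every rule that stops after $o(N^2/\log N)$ rounds ends above $0.06$ whp.

## VI. Conclusions

With many strategies, the efficiency available to uncoupled users has a long plateau. They can reach $\rho(\kappa)$ in $O(N\log N)$ rounds, and no amount of memory or computation improves on it in $o(N^2/\log N)$ rounds. The proofs even let them pool their tables within a suitably large constant number of equal groups. In the regimes of theorem 13, the two features proposed in [1], fast convergence and convergence to the most efficient equilibrium, cannot both hold for any uncoupled rule.

Our results do not identify the infinite-time limit of exponential learning. The two rules that we construct are cooperative. The sweep need not end at an equilibrium, and the rule of theorem 11 uses exhaustive search. The exact height of the barrier at fixed $S$ remains open.

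## Appendix A
### Flags and the Greedy Sweep

*Proof of lemma 9:* Let $c$ denote a fresh column. If $|\xi|\le2$ and $\max_m|\xi^m|\le2N^{-1/8}$, a Taylor expansion in each block gives
$$\mathbb Ee^{\tau\xi\cdot c}=e^{\tau^2|\xi|^2/2+o(1)}\le2e^{\tau^2|\xi|^2/2}.\tag{14}$$
Define
$$p_w(h)=\min\big\{1,\exp\big(\tau h-\tfrac12\tau^2(1+|w|^2)-4\eta\tau^2\big)\big\}.$$
Every flagged column has $p_w(w\cdot c_v)=1$.

Next, $\xi=u-w$ satisfies $|\xi|^2\le1-|w|^2+2\eta$. The square of $(\xi\cdot c-(\tau_1-h)_+)_+$ is at most $(\xi\cdot c)^2$. Since $\tau\ge1$, it is also at most $e^{\tau(\xi\cdot c+h-\tau_1)}$. By (14), its expectation is at most $4p_w(h)$. Both assertions therefore follow if, whp,
$$\sup_{w\in\mathcal W}\sum_vp_w(w\cdot c_v)\le C_0N.\tag{15}$$

By (8), there is $C_1=C_1(B,\mathbf y,\kappa)\ge1$ such that, for every vector $e$, fewer than $N$ columns have $e\cdot c_v>C_1\tau|e|$. Take an $(\eta/C_1)$-net of $\mathcal W$ with at most $(3C_1/\eta)^d$ points. If $w'$ is the net point nearest to $w$, then all but $N$ columns satisfy
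$$p_w(w\cdot c_v)\le p'_v:=\min\big\{1,\exp\big(\tau w'\cdot c_v-\tfrac12\tau^2(1+|w'|^2)-2\eta\tau^2\big)\big\}.$$
For fixed $w'$, the $p'_v$ are independent and lie in $[0,1]$. By (14), their means are at most $2e^{-2\eta\tau^2}/S$. Consequently $\mathbb E\exp(2\eta\tau^2\sum_vp'_v)\le e^{2N}$, and
$$\Pr\Big(\sum_vp'_v>C'N\Big)\le e^{2N-2\eta C'N\tau^2}.$$
Since $d\le2N\tau^2/\kappa$, a constant $C'$ independent of $S$ makes the union bound over the net tend to zero. This proves (15). ∎

*Proof of theorem 8(ii):* Choose $k$, then an integer $L$, then $S$, each large. In stage $j\le k$, the earlier groups play their committed columns $K$. All other users play strategies $1,\dots,L$ in turn, each for $\lceil2M\log M\rceil$ rounds. Whp all signals occur in each such period. By averaging the aggregate bets, everyone learns $\hat b=b_K+e$. By (3) and Hoeffding's inequality, whp $|e|^2\le2Nd/L$ and $\max_m|e^m|=o(N)$.

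Each user $i$ of group $j$ now commits to the strategy $s>L$ that minimizes $\hat b\cdot c_{is}$. If $|\hat b|^2<Nd/L$, he takes $s=L+1$ instead. Let $I$ be the set of columns chosen. The candidates have never been played, so they are independent of $\hat b$.

We show inductively that $\max_m|b_K^m|=o(N)$ in probability. Assume this for $K$, and suppose that $|\hat b|^2\ge Nd/L$. Then $u=\hat b/|\hat b|$ has $\max_m|u^m|=o(1)$, so the scores $u\cdot c_{is}$ converge to independent standard Gaussians. Their second moments are bounded. By Chebyshev's inequality,
$$u\cdot b_I=-|I|(\zeta+o(1)),$$
where $\zeta$ is the expected maximum of $S-L$ standard Gaussians.

Omitting signal $m$ from the scores changes a user's choice with probability $o(1)$, uniformly in $m$. It also makes the choice independent of his entries at $m$. Hence the chosen entry has mean $o(1)$, and Hoeffding's inequality gives $\max_m|b_I^m|=o(N)$. This is immediate if $|\hat b|^2<Nd/L$, so the induction is complete.

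Let $Y_j=|b_{K\cup I}|^2/(Nd)$ and $\sigma_j=|I|/N$. In both cases, (8) and (9) give whp
$$Y_j\le Y_{j-1}+\sigma_jg(Y_{j-1})+C\big(k^{-3/2}+L^{-1/2}+|1-\zeta/\tau|\big).$$
Since $\zeta/\tau\to1$ as $S\to\infty$, lemma 3 finishes the proof. ∎

## Appendix B
### Existence of Efficient Equilibria

We combine the second moment method with a version of Marton's coupling argument [20].

*Lemma 14:* Let $G$ be a function of independent finite-valued variables $\omega_{im}$, with $i\le N$ and $m\le M$. Suppose that
$$|G(\omega)-G(\omega')|^2\le\frac{4Q^2}{Nd}\sum_mH_m^2,\qquad H_m=|\{i:\omega_{im}\ne\omega'_{im}\}|.$$
If $\Pr(G\le a)\ge e^{-\Lambda}$ with $\Lambda=O(N)$, then $G\le a+2Q\sqrt{\Lambda/d}+o(1)$ whp.

*Proof:* Let $E$ be any event of probability at least $e^{-\Lambda}$. Couple the product law and its conditioning on $E$ one variable at a time, maximally at each step. Let $\pi_{im}$ be the conditional probability of disagreement. Pinsker's inequality and the chain rule give $\sum\mathbb E\pi_{im}^2\le\Lambda/2$.

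The martingale sum $H_m-\sum_i\pi_{im}$ has second moment at most $\sum_i\mathbb E\pi_{im}$. By Cauchy–Schwarz, $\sum_m\mathbb EH_m^2\le N\Lambda+O(N^{3/2})$. Thus
$$|\mathbb EG-\mathbb E[G\mid E]|\le2Q\sqrt{\Lambda/d}+o(1).$$
Taking $E=\{G\le a\}$ bounds $\mathbb EG$. Taking $E=\{G\ge\mathbb EG+\varepsilon\}$ shows that this event cannot have probability bounded away from zero along any subsequence. ∎

For $\beta>0$, put $\vartheta=\beta/(1+\beta)$ and $\psi(X)=e^{-\beta(h+X)^2/2}$. If $X,X'$ are standard Gaussians with correlation $q$, then
$$\mathbb E\psi(X)=\frac{e^{-\vartheta h^2/2}}{\sqrt{1+\beta}},\qquad\frac{\mathbb E\psi(X)\psi(X')}{(\mathbb E\psi(X))^2}=\frac{e^{h^2\vartheta^2q/(1+\vartheta q)}}{\sqrt{1-\vartheta^2q^2}}.\tag{16}$$
Below, the central limit theorem gives these values in each signal block up to a factor $1+o(1)$, uniformly in $q$ and in bounded $h$. Over all blocks, the error is a factor $e^{o(N)}$. By (1), it suffices to bound $\min_xR(x)$.

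*Proof of lemma 12(i):* Choose $\beta$ so that $\vartheta^2=1-e^{-\kappa}$, and let $Z_\beta=\sum_xe^{-\beta dR(x)/2}$. By (16), $\mathbb EZ_\beta=S^N(1+\beta)^{-d/2}e^{o(N)}$. Since $1-\vartheta^2q^2\ge(1-\vartheta^2)^q=e^{-\kappa q}$ on $[0,1]$,
$$\frac{\mathbb EZ_\beta^2}{(\mathbb EZ_\beta)^2}\le e^{o(N)}\sum_j\binom NjS^{-j}e^{\kappa dj/(2N)}=2^Ne^{o(N)}.$$
By Paley–Zygmund, $Z_\beta\ge\frac12\mathbb EZ_\beta$ with probability at least $2e^{-N}$.

The profiles with $R(x)>1-\vartheta+\varepsilon/2$ contribute at most $e^{-td(1-\vartheta+\varepsilon/2)/2}\,\mathbb EZ_{\beta-t}$ to the mean. Since $1-\vartheta=1/(1+\beta)$, a small $t>0$ makes this at most $e^{-cd}\,\mathbb EZ_\beta$, with $c=c(\kappa,\varepsilon)>0$. For large $S$, Markov's inequality therefore gives
$$\Pr\big(\min R\le1-\vartheta+\varepsilon/2\big)\ge2e^{-N}-2e^{-cd}\ge e^{-N}.$$
Apply lemma 14 to $G=\sqrt{\min R}$, with $\omega_{im}=(c_{is}^m)_s$ and $\Lambda=N$. The loss $2Q\sqrt{N/d}$ is as small as desired for large $S$. ∎

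*Proof of lemma 12(ii):* Use only two strategies per user. The aggregate bet is then $\Omega+\sum_i\sigma_i\xi_i$, where
$$\sigma_i=\pm1,\qquad\xi_i=\tfrac12(c_{i1}-c_{i2}),\qquad\Omega=\tfrac12\sum_i(c_{i1}+c_{i2}).$$
Whp $|\Omega|^2\le Nd$.

We first use $\lfloor N/2\rfloor$ users to nearly cancel $\Omega$. For a unit vector $u$, the variable $u\cdot\xi_i$ has variance $\frac12$ and a bounded fourth moment. Hence the sum of $|u\cdot\xi_i|$ over these users is at least $2cN$, except with probability $e^{-c'N}$. Their matrix has operator norm $O(\sqrt N)$ whp. For small $\alpha$, a net of $C^d$ points therefore gives the lower bound $cN$ for all $u$.

It follows that $\{\sum p_i\xi_i:|p_i|\le1\}$ contains the ball of radius $cN$, and hence contains $-\Omega$. A vertex of the polytope of solutions $p$ has at most $d$ fractional coordinates. Independent unbiased rounding shows that some choice of signs leaves a residual $h$ with $\sum_m|h^m|^4\le Cd^3$. In particular, $|h|^2\le Cd^2$.

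Set to zero the blocks with $|h^m|>\sqrt N$. This changes $h$ by a vector of squared norm at most $Cd^3/N\le C'\alpha^2Nd$, which is within the claimed bound.

Let $n=\lceil N/2\rceil$ be the number of remaining users. Condition on the first users' tables and on all unordered pairs $\{c_{i1}^m,c_{i2}^m\}$. This fixes $h$, while each remaining $\xi_i^m$ has an independent uniform sign. Whp the conditioning has two properties:

- For every $m$, the matrix $\frac2n\sum_i\xi_i^m(\xi_i^m)^\top$ is within $N^{-1/4}$ of the identity.
- For all $\sigma,\sigma'$, the matrix $\frac2n\sum_i\sigma_i\sigma_i'\xi_i^m(\xi_i^m)^\top$ is within $N^{-1/4}$ of $q=\sigma\cdot\sigma'/n$ times the identity, except for $O(\sqrt N)$ signals.

Indeed, for a fixed sign pattern the blocks fail independently, each with probability $e^{-\Omega(\sqrt N)}$, and there are only $2^n$ patterns.

Take $\beta=\alpha^{-3}$ and $Z=\sum_\sigma\exp(-\beta|h+\sum\sigma_i\xi_i|^2/n)$. The shift $h'=\sqrt{2/n}\,h$ has bounded blocks, and $|h'|^2\le C\alpha d$. Apply (16), noting that each exceptional signal costs only a constant factor. For small $\alpha$, we have $d\log(1+\beta)\le n/2$. Using $1-\vartheta^2q^2\ge(1+\beta)^{-q^2}$, we get
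$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le e^{o(N)}\max_qe^{-nq^2/4+|h'|^2|q|}\le e^{C\alpha^3d}.$$
So $Z\ge\frac12\mathbb EZ$ with conditional probability at least $e^{-C'\alpha^3d}$. On that event, the first formula in (16) gives
$$\frac2n\min_\sigma\Big|h+\sum_i\sigma_i\xi_i\Big|^2\le\frac{d\log(1+\beta)+|h'|^2+o(N)}\beta\le C\alpha^2d.$$
Lemma 14, applied to the random signs, makes this bound hold whp after increasing $C$. Restoring the deleted blocks of $h$ gives $\min R\le C\alpha^2$. ∎
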